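# How many folds can cross-estimation use? Sharp thresholds for covariance-based regression adjustments

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed number of folds, cross-estimation turns any risk-consistent regression adjustment into an efficient treatment effect estimate. We determine how quickly the number of folds $K$ may grow with the sample size $n$ before this guarantee is lost. We consider all adjustments computed from within-arm sample covariances, such as the lasso and subset selection, and assume no algorithmic stability. The setting is a balanced experiment with linear outcomes, smooth independent errors, and covariates that are affine images of i.i.d. coordinates, in arbitrary dimension. All moments are finite, and consistency is measured in fourth moment.

For every non-Gaussian coordinate law, the guarantee holds if and only if $K$ is bounded. For Gaussian designs whose errors have their first non-zero odd moment at order $2r+1$, it holds if and only if $K=O(n^{r/(r+1)})$. It extends to leave-one-out estimation if and only if the design is Gaussian and the errors are symmetric. The thresholds follow from matching upper and lower bounds on the worst-case excess variance.

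## 1 Introduction

Regression adjustments in randomized experiments are often fitted on one part of the sample and applied to another, so that overfitting cannot bias the estimated effect [1, 2]. Wager, Du, Taylor and Tibshirani [3] show that, with a fixed number of folds, this *cross-estimation* is efficient whenever the adjustment is risk consistent. Nothing else about the fitting algorithm matters.

More folds give each fit more data, and several authors recommend leaving out one observation at a time [4, 5]. General guarantees for many folds, however, restrict the algorithm. Theorem 5 of [3] requires its jackknife variance to vanish, and Velez [5] assumes a stochastic expansion. Bayle et al. [6] and Fava [7] impose mean-square stability conditions; see [8] for a survey. Such conditions are problematic for discontinuous methods like subset selection [9].

Some restriction is needed. Wu and Gagnon-Bartsch [4] give a parity-type predictor whose leave-one-out terms are perfectly correlated, and [10, 11] give related lower bounds for cross-validation. These examples leave open what happens for the methods usually applied in linear models. Ridge regression, the lasso, the elastic net, and stepwise or best-subset selection differ greatly in their stability, but they all see the data only through sample covariances.

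In this paper, we find how much protection this common feature provides. Let $\Lambda(n,K)$ be the largest factor by which dependence between folds can inflate the variance contributed by a covariance-based adjustment, over all dimensions. In the linear model of Section 2, we obtain the following.

| Coordinates of the design | Errors | Order of $\Lambda(n,K)$ | Consistency guarantees efficiency |
|---|---|---|---|
| non-Gaussian | any | $K$ | iff $K=O(1)$ |
| Gaussian | first non-zero odd moment has order $2r+1$ | $1+K^{r+1}/n^r$ | iff $K=O(n^{r/(r+1)})$ |
| Gaussian | symmetric | $1$ | for all $K$ |

Thus the restriction to fixed $K$ in Theorem 4 of [3] cannot be relaxed for any non-Gaussian coordinate law, including the $\pm1$ law used in that paper's simulations. For Gaussian designs it can be relaxed to $n^{1/2}$, $n^{2/3}$, $n^{3/4},\ldots$ folds, according to how many odd moments of the errors vanish. To our knowledge, these thresholds are new, as is the validity of leave-one-out estimation for arbitrarily unstable covariance-based methods in the symmetric Gaussian-design case.

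We first treat Gaussian designs and then non-Gaussian ones. The adjustments that attain our lower bounds are artificial. We therefore close with a familiar thresholding rule that makes leave-one-out estimation fail under every asymmetric error law in our model.

## 2 Setting and notation

Of $n=2m$ units, $m$ are assigned at random to each arm $w\in\{0,1\}$. Independently across units,
$$Y_i=c^{(W_i)}+X_i\cdot\beta^{(W_i)}+\varepsilon_i,\qquad X_i=\mathbb E[X_i]+\Sigma^{1/2}U_i\in\mathbb R^p .$$
Throughout, we make the following assumptions.

- The entries of $U_i$ are i.i.d. from a fixed law $F$ with mean 0, variance 1 and all moments finite.
- The error is independent of $(X_i,W_i)$ and has a fixed law with mean 0, variance 1 and all moments finite.
- The error law is smooth, in the sense that $\varepsilon=\varepsilon^\circ+\kappa G$ for some $\kappa>0$ and a standard Gaussian $G$ independent of $\varepsilon^\circ$.

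The dimension $p$, the invertible matrix $\Sigma$ and the coefficients are arbitrary and may vary with $n$. We write $\tau$ for the average treatment effect, and $\bar\tau=c^{(1)}-c^{(0)}+\bar X\cdot(\beta^{(1)}-\beta^{(0)})$ for its version conditional on the covariates.

The *scatter matrix* of vectors $Z_i$ is $\sum_i(Z_i-\bar Z)(Z_i-\bar Z)^\top$. An adjustment $(\hat\beta^{(0)},\hat\beta^{(1)})$ is **covariance-based** if it is a measurable function of the two within-arm scatter matrices of $(X_i,Y_i)$ in its training sample. This covers least squares with a free intercept and any penalty on the slopes, fitted separately or jointly across arms. It allows refitting after selection, and tuning by $C_p$, BIC or generalized cross-validation. It does not cover tuning by an inner cross-validation.

We split the sample into $K\ge2$ folds, each containing $d=m/K$ units from each arm. We call the case $d=1$ *leave-one-out*. Let $\hat\beta^{(w,-k)}$ be fitted without fold $k$. In this design, the cross-estimator of [3] is
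$$\hat\tau_K=\frac1K\sum_{k=1}^K\Big(\bar Y_1^{(k)}-\bar Y_0^{(k)}-\big(\bar X_1^{(k)}-\bar X_0^{(k)}\big)\cdot\frac{\hat\beta^{(0,-k)}+\hat\beta^{(1,-k)}}2\Big).$$
Let $\hat\tau^*$ be the same estimator with the true coefficients, so that $\hat\tau^*-\bar\tau=\bar\varepsilon_1-\bar\varepsilon_0$. We call $\hat\tau_K$ *efficient* if $\sqrt n(\hat\tau_K-\hat\tau^*)\to_p0$. Define
$$\xi_k=\sqrt{\frac d2}\big(\bar X_1^{(k)}-\bar X_0^{(k)}\big),\qquad D_k=\frac12\sum_w\big(\hat\beta^{(w,-k)}-\beta^{(w)}\big),\qquad T=\frac1{\sqrt K}\sum_k\xi_k\cdot D_k .$$
With $\|v\|_\Sigma^2=v^\top\Sigma v$, we measure excess prediction risk by
$$R=\mathbb E\|D_1\|_\Sigma^2,\qquad R_4=\big(\mathbb E\|D_1\|_\Sigma^4\big)^{1/2}\ge R .$$
We assume $R_4<\infty$, and call the adjustment *risk consistent* if $R_4\to0$. When $\|D_1\|_\Sigma$ is uniformly bounded, this is equivalent to convergence in probability, the notion used in [3].

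The following decomposition is standard; compare [4].

**Proposition 1.** *The estimator $\hat\tau_K$ is unbiased for $\tau$, and $\sqrt n(\hat\tau_K-\hat\tau^*)=-2T$. With $\Gamma=\mathbb E[(\xi_1\cdot D_1)(\xi_2\cdot D_2)]$,*
$$n\,\mathbb E(\hat\tau_K-\bar\tau)^2=4(1+\mathbb ET^2),\qquad \mathbb ET^2=R+(K-1)\Gamma\le KR .$$

Our object of study is the worst-case inflation
$$\Lambda(n,K)=\sup\ \mathbb ET^2/R_4 .$$
The supremum is over $p$, $\Sigma$, the coefficients, and all covariance-based adjustments with $R_4>0$. A constant adjustment and Proposition 1 show that $1\le\Lambda\le K$. Below, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $F$, the error law and $r$.

## 3 Cross-estimation with Gaussian designs

A fold's contribution to $T$ is determined by its covariate means, whereas its influence on the other fits passes through its second moments. The covariance $\Gamma$ is therefore governed by what the second moments of $d$ observations reveal about their mean. For Gaussian covariates, this reduces to a one-dimensional question, whatever the value of $p$: how well does $\sum_{i\le d}\varepsilon_i^2$ predict $\sum_{i\le d}\varepsilon_i$? Each further odd moment that vanishes gains a factor $1/d$.

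**Theorem 2.** *Suppose that $F$ is Gaussian and that $\mathbb E\varepsilon=\mathbb E\varepsilon^3=\dots=\mathbb E\varepsilon^{2r-1}=0$ for some $r\ge1$. Then every covariance-based adjustment satisfies, for all $n$, $K$ and $p$,*
$$\Big|\,n\,\mathbb E(\hat\tau_K-\bar\tau)^2-4(1+R)\Big|\le C\Big(\frac Kn+\frac{K^{r+1}}{n^r}\Big)R_4 .$$
*If the errors are symmetric, the term $K^{r+1}/n^r$ can be omitted.*

The hypothesis always holds with $r=1$. The theorem also applies to inconsistent adjustments. If $R_4$ is bounded and $K=o(n^{r/(r+1)})$, the mean-squared error is $(4+4R+o(1))/n$, as if the folds were independent. This extends the variance formula of Proposition 1 of [3] to cross-estimation.

### 3.1 A matching lower bound

The term $K^{r+1}/n^r$ is attained with a single covariate. Let $S_{xy}$ and $S_{yy}$ be entries of the treated scatter matrix, and consider
$$\hat\beta^{(1)}=2\delta\cos\big(\theta\,(S_{xy}+S_{yy})\big),\qquad\hat\beta^{(0)}=0. \tag{1}$$
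This is a smooth analogue of the parity predictor of [4]. We choose $\theta$ of order roughly $d^{-1/2}$, so that a single fold moves the phase appreciably.

**Theorem 3.** *Suppose that $F$ is Gaussian and that the first non-zero odd moment of $\varepsilon$ has order $2r+1$. Then $\Lambda(n,K)\asymp1+K^{r+1}/n^r$.*

*If $K/n^{r/(r+1)}\to\infty$, take $p=1$, $\Sigma=1$ and $\beta^{(0)}=\beta^{(1)}=0$. There are $\theta_n$ and $\delta_n\to0$ for which the adjustment (1) gives $\sqrt n\,|\hat\tau_K-\tau|\to_p\infty$.*

In this example $|D_k|\le\delta_n$ for every sample, and $\hat\tau_K$ is exactly unbiased. Nevertheless, any interval of length $O_P(n^{-1/2})$ centered at $\hat\tau_K$ has coverage tending to zero.

## 4 Non-Gaussian designs

One might expect a similar hierarchy in terms of the moments of $F$. In high dimensions there is none. With enough non-Gaussian covariates, the scatter matrix reveals the centered observations themselves, up to their order and one common sign. The reason is the one behind independent component analysis [12, 13].

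**Theorem 4.** *Suppose that $F$ is not Gaussian, and let $j\ge3$ be the first order at which its moments differ from the Gaussian ones. Then $\Lambda(n,K)\asymp K$.*

*If $K\to\infty$, however slowly, take $p=n^{5j+10}$, $\Sigma=I$ and $\beta^{(0)}=\beta^{(1)}=0$. There is a covariance-based adjustment with $\|D_k\|_\Sigma\le\delta_n\to0$ for which $\sqrt n\,|\hat\tau_K-\tau|\to_p\infty$. When $j=3$, one can take $p=1$.*

Such a $j$ exists because the Gaussian law is determined by its moments. We have not tried to optimize the exponent in $p$.

## 5 Leave-one-out estimation after variable selection

We now turn to a standard method. In each arm, given $N$ training units and a fixed $t>0$, keep the marginal regression coefficients that are significant:
$$\hat\beta_l=\frac{S_{ly}}N\,\mathbf 1\big\{|S_{ly}|>t\sqrt{S_{yy}}\big\},\qquad l=1,\dots,p. \tag{2}$$
Under a null signal, about $p/\sqrt n$ variables lie so close to the threshold that one observation can change their status. Near-ties also drive the cross-validation error of the majority rule [10, 11]. Here, their effect depends on the asymmetry of the errors. Let $\phi$ denote the standard Gaussian density.

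**Theorem 5.** *Suppose that $F$ is Gaussian, $\Sigma=I$, $\beta^{(0)}=\beta^{(1)}=0$ and $\sqrt n\ll p\ll n$. The adjustment (2) has $R_4=O(p/n)$. If the errors are not symmetric, then leave-one-out estimation satisfies*
$$\frac{n^{3/4}}{\sqrt p}(\hat\tau_m-\tau)\Rightarrow\mathcal N\Big(0,\ \frac{2t^2\phi(t)}{\sqrt\pi}\,\mathbb E\frac{\varepsilon\varepsilon'}{\sqrt{\varepsilon^2+\varepsilon'^2}}\Big),$$
*where $\varepsilon'$ is an independent copy of $\varepsilon$. The limiting variance is positive.*

By Theorem 2, the same adjustment is efficient with $K=O(\sqrt n)$. Combining Theorems 2–5, and passing to a subsequence for necessity, gives the following.

**Corollary 6.** *In the setting of Section 2, call a sequence $K_n$ safe if every risk-consistent covariance-based adjustment yields an efficient $\hat\tau_{K_n}$, for all sequences of $p$, $\Sigma$ and coefficients.*

1. *If $F$ is not Gaussian, $K_n$ is safe if and only if it is bounded.*
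2. *If $F$ is Gaussian and the first non-zero odd moment of $\varepsilon$ has order $2r+1$, $K_n$ is safe if and only if $K_n=O(n^{r/(r+1)})$.*
3. *Leave-one-out is safe if and only if $F$ is Gaussian and $\varepsilon$ is symmetric. In that case every sequence is safe.*

## 6 Discussion

Prediction risk alone determines the precision of cross-estimation only up to a certain number of folds. That number depends on features of the data distribution that do not enter the efficient variance. In particular, simulations with Gaussian covariates and Gaussian errors are a weak test of leave-one-out methods: by Theorem 2, every risk-consistent covariance-based method passes asymptotically.

The way the data are centered also matters. We have centered each arm of the training sample once, as standard software does. The cross-validated procedure in Section 4.2 of [3] instead centers each arm of each fold separately. With the lasso, it then depends only on these $2K$ scatter matrices. If $F$ and $\varepsilon$ are both symmetric, reflecting fold $k$ through the population means preserves all these matrices and negates $\xi_k$ alone. The terms $\xi_k\cdot D_k$, when square integrable, are then centered and uncorrelated. So that procedure is exactly unbiased on the $\pm1$ designs of [3], and is not subject to the cross-fold covariance of Theorem 4 there.

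Our thresholds are worst-case statements, and a particular method may tolerate more folds. Finding the exact threshold for methods tuned by an inner cross-validation would require different arguments.

## Appendix A. Proofs

In each arm, the scatter matrix of $(X,Y)$ is a fixed invertible transformation of that of $(U,\varepsilon)$. We may therefore assume $X=U$, and regard $D_k$ as a function of the scatter matrices of $(X,\varepsilon)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm.

### A.1 Proof of Proposition 1

The identity for $T$ follows from the definitions. The vector $\xi_k$ has mean zero and identity covariance, and is independent of $D_k$ and all the errors jointly. Hence $\xi_k\cdot D_k$ has mean zero and variance $R$, and is uncorrelated with $\bar\varepsilon_1-\bar\varepsilon_0$, whose variance is $4/n$. Exchangeability of the folds and the Cauchy–Schwarz inequality give the remaining claims. ∎

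### A.2 Proof of Theorem 2

Let $u=d^{-1/2}\mathbf 1\in\mathbb R^d$ and $\alpha(e)=u\cdot e/|e|$. For a random vector $e\in\mathbb R^d$, put
$$\gamma(e)=\big\|\,\mathbb E\big[\alpha(e)\,\big|\,|e|\big]\,\big\|_2 .$$
This number depends only on the law of $e$. In the next two lemmas, $\boldsymbol\varepsilon\in\mathbb R^d$ is a vector of i.i.d. errors.

**Lemma 7.** *Under the moment condition of Theorem 2, $\gamma(\boldsymbol\varepsilon)^2\le Cd^{-r}$. For symmetric errors, $\gamma(\boldsymbol\varepsilon)=0$.*

*Proof.* The second claim holds because $\alpha$ is odd. For the first, we may assume $d$ is large, since $|\alpha|\le1$. Let $S=|\boldsymbol\varepsilon|^2$. By exchangeability, $\mathbb E[\alpha\mid S]=\sqrt{d/S}\;\mathbb E[\varepsilon_1\mid S]$. Also, $\mathbb P(S<d/2)$ decays faster than any power of $d$. It thus suffices to show that $\|\mathbb E[\varepsilon_1\mid S]\|_2^2\le Cd^{-r}$.

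We use the local Edgeworth expansion [14, Chapter VII, Theorem 15]. Suppose that i.i.d. variables have all moments and positive variance, and that some finite sum of them has a bounded density. Then, for each $L$, the density $p_N$ of their standardized $N$-fold sum satisfies
$$\sup_z|p_N(z)-\phi_N(z)|=O(N^{-L}),\qquad \phi_N=\phi+\sum_{i=1}^{2L}N^{-i/2}q_i,$$
where each $q_i$ is a fixed linear combination of derivatives of $\phi$ of positive order. This applies to the $\varepsilon_i^2$: the density of $\varepsilon$ is bounded, so that of $\varepsilon_1^2+\varepsilon_2^2$ is bounded, by polar coordinates.

Take $N=d-1$, $L=6r$ and $\nu^2=\operatorname{Var}(\varepsilon^2)$. Set $Z=(S-N)/(\nu\sqrt N)$ and $y=\varepsilon_1^2/(\nu\sqrt N)$. Then $Z$ has density $f(z)=\mathbb E\,p_N(z-y)$, and
$$\mathbb E[\varepsilon_1\mid Z=z]=h(z)/f(z),\qquad h(z)=\mathbb E[\varepsilon_1p_N(z-y)].$$
By Taylor's theorem, uniformly in $z$,
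$$p_N(z-y)=\sum_{i<2L}\frac{(-y)^i}{i!}\phi_N^{(i)}(z)+O\big(N^{-L}(1+\varepsilon_1^{4L})\big). \tag{3}$$
In $h$, the terms with $i<r$ vanish because $\mathbb E\varepsilon^{2i+1}=0$. Therefore
$$|h|\le CN^{-r/2}(1+|z|)^C\phi+CN^{-L},\qquad|f-\phi|\le CN^{-1/2}(1+|z|)^C\phi+CN^{-L}.$$

The interval $A=\{\phi\ge N^{-L/2}\}$ has length $O(\sqrt{\log N})$. On it, $f\ge\phi/2$, and so $\int_Ah^2/f\le CN^{-r}$. The approximation to $f$ given by (3) integrates to one and has absolute mass $O(N^{-L/3})$ outside $A$. Hence $\mathbb P(Z\notin A)=1-\int_Af=O(N^{-L/3})$. By the Jensen and Cauchy–Schwarz inequalities, the complement of $A$ contributes at most $\mathbb E[\varepsilon_1^2;Z\notin A]=O(N^{-r})$. ∎

The second lemma accounts for the centering of the training sample.

**Lemma 8.** *Let $a\in\mathbb R$, $b\in[2^{-1/2},1]$, $B=I-(1-b)uu^\top$ and $e=B(\boldsymbol\varepsilon-a\mathbf 1)$. Then*
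$$\|\alpha(e)\|_4\le\frac{C(1+\sqrt d|a|)}{\sqrt d},\qquad\gamma(e)\le\gamma(\boldsymbol\varepsilon)+\frac{C(1+\sqrt d|a|)(1-b+\sqrt d|a|)}{\sqrt d}.$$

*Proof.* Let $e_s=(1-s)\boldsymbol\varepsilon+se$ for $s\in[0,1]$. Only the component of $e_s$ along $u$ depends on $s$. We have $|u\cdot e_s|\le|u\cdot\boldsymbol\varepsilon|+\sqrt d|a|$. Moreover, $|e_s|^2\ge\sum_i(\varepsilon_i-\bar\varepsilon)^2\ge d/2$ outside an event of probability $O(d^{-2})$. This gives the first bound, uniformly along the path.

Let $b_s=1-s(1-b)$. Given $\boldsymbol\varepsilon^\circ$, the component along $u$ is independent of the others and has law
$$\mathcal N\big(b_s\,u\cdot\boldsymbol\varepsilon^\circ-sba\sqrt d,\ \kappa^2b_s^2\big).$$
Its score with respect to $s$ has unconditional $L^4$ norm at most $C(1-b+\sqrt d|a|)$. The score $\ell_s$ of the law of $e_s$ is the conditional expectation of this score given $e_s$, so it obeys the same bound.

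Fix a finite partition $\mathcal A=\{A_i\}$ of $\mathbb R^d$ into rotation-invariant Borel sets of positive measure. Each cell has positive probability under every $e_s$. Define
$$v_i(s)=\mathbb E[\alpha(e_s);\,e_s\in A_i]\big/\sqrt{\mathbb P(e_s\in A_i)},$$
so that $|v(s)|=\|\mathbb E[\alpha\mid\mathcal A]\|_2$ under the law of $e_s$. Differentiation gives
$$|v'(s)|=\Big\|\mathbb E[\alpha\ell_s\mid\mathcal A]-\tfrac12\mathbb E[\alpha\mid\mathcal A]\,\mathbb E[\ell_s\mid\mathcal A]\Big\|_2\le\tfrac32\|\alpha(e_s)\|_4\|\ell_s\|_4 .$$
Integrating over $s$ and taking the supremum over partitions proves the second bound. ∎

By Proposition 1, the theorem amounts to
$$(K-1)|\Gamma|\le C\big(d^{-1}+K\gamma(\boldsymbol\varepsilon)^2\big)R_4, \tag{4}$$
combined with Lemma 7. If $K=2$, then $\xi_1$ is independent of $(\xi_2,D_1,D_2)$, because a Gaussian sample mean is independent of the centered sample. So $\Gamma=0$. From now on, let $K\ge3$.

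**Step 1: isolating two folds.** In arm $w$, let $\bar Z^w=(\bar X^w,a_w)$ be the mean of $Z_i=(X_i,\varepsilon_i)$ over folds $3,\dots,K$. Let $\mathcal R$ be generated by the errors of those folds and their centered covariates $X_i-\bar X^w$. We work conditionally on $\mathcal R$ until Step 5. The means $\bar X^w$ are independent of $\mathcal R$ and remain random.

For $k=1,2$, let $Z_k^w$ be the $d\times(p+1)$ data matrix of fold $k$ in arm $w$. With $b^2=(K-2)/(K-1)$ and $B$ as in Lemma 8, put
$$\tilde Z_k^w=(\tilde X_k^w,e_k^w)=B\big(Z_k^w-\mathbf 1\bar Z^{w\top}\big).$$
Adding fold $k$ to folds $3,\dots,K$ increases the scatter matrix of arm $w$ by exactly $\tilde Z_k^{w\top}\tilde Z_k^w$. Hence $D_1=\mathcal D(\tilde Z_2)$ and $D_2=\mathcal D(\tilde Z_1)$ for a single function $\mathcal D$, which depends on its argument only through the two Gram matrices.

Each $\tilde X_k^w$ is a standard Gaussian matrix, independent of the errors. Let $x_k^w=\tilde X_k^{w\top}u$ and $v_k=(x_k^1,x_k^0)\in\mathbb R^{2p}$. Explicitly, $x_k^w=b\sqrt d(\bar X_w^{(k)}-\bar X^w)$. So $v_1$ and $v_2$ are standard Gaussian vectors with coordinatewise correlation $\rho=1/(K-1)$.

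Given all the covariate means, the remaining parts of the two folds are independent. With $f(v)=\mathbb E[\mathcal D(\tilde Z_k)\mid v_k=v]$, the conditional version of $\Gamma$ is therefore
$$\Gamma_{\mathcal R}=\mathbb E\big[(\xi_1\cdot f(v_2))(\xi_2\cdot f(v_1))\big].$$

**Step 2: Hermite expansion.** Suppose first that $f$ is a polynomial. Gaussian integration by parts in $\xi_1$ and $\xi_2$, as in the second-order Stein formula [15], gives
$$\Gamma_{\mathcal R}=b^2\,\mathbb E\operatorname{tr}\big(\partial f(v_1)\,\partial f(v_2)\big),\qquad\partial=(\nabla_{x^1}-\nabla_{x^0})/\sqrt2 .$$
Write $f=\sum_qf_q$ for its decomposition by Hermite degree. Then $\partial f_q$ has Hermite degree $q-1$, and $\|\partial f_q\|_2^2\le q\|f_q\|_2^2$. Mehler's formula and $\rho\le1/2$ yield
$$|\Gamma_{\mathcal R}|\le\sum_{q\ge1}q\rho^{q-1}\|f_q\|_2^2\le\|f_1\|_2^2+2\rho\|f-f_0\|_2^2 . \tag{5}$$
Since $\xi_1$ is independent of $v_2$, and $\xi_2$ of $v_1$, the quantity $\Gamma_{\mathcal R}$ is continuous in $f\in L^2$. So the final bound in (5) holds for all $f\in L^2$. It involves only one fold, and we drop the index $k$. Write $e=(e^1,e^0)$ and $\alpha_w=\alpha(e^w)$.

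**Step 3: the linear term.** We have $\|f_1\|_2^2=\sum_w|\mathbb E[\mathcal D\,x^{w\top}]|^2$. Let $z^w=\tilde X^{w\top}e^w/|e^w|$. Given $e$, negate the part of every column of $\tilde X^w$ that is orthogonal to $e^w$. This preserves both the distribution and the Gram matrix. Therefore
$$\mathbb E[\mathcal D\,x^{w\top}\mid e]=\alpha_wM_w,\qquad M_w=\mathbb E[\mathcal D\,z^{w\top}\mid e].$$
By rotation invariance, $M_w$ depends on $e$ only through $(|e^1|,|e^0|)$. By Bessel's inequality, $|M_w|^2\le\mathbb E[|\mathcal D|^2\mid e]$. As the arms are independent, we may replace $\alpha_w$ by $\mathbb E[\alpha_w\mid|e^w|]$ in $\mathbb E[\alpha_wM_w]$. The Cauchy–Schwarz inequality then gives
$$\|f_1\|_2^2\le\big(\gamma(e^1)^2+\gamma(e^0)^2\big)\,\mathbb E|\mathcal D|^2 . \tag{6}$$

**Step 4: the remaining terms.** Fix $e$, and let $h(v)=\mathbb E[\mathcal D\mid v,e]-\mathbb E[\mathcal D\mid e]$. We claim that, conditionally on $e$,
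$$\|h\|_2^2\le(\alpha_1^2+\alpha_0^2+2/d)\,\|\mathcal D\|_2^2 . \tag{7}$$
This is trivial for $d\le2$. For $d\ge3$, let $O_w$ be independent Haar-distributed orthogonal matrices fixing $e^w$. Averaging over the maps $\tilde X^w\mapsto O_w\tilde X^w$ defines an orthogonal projection $\Pi$ in $L^2$, with $\Pi\mathcal D=\mathcal D$. Hence
$$\|h\|_2^2=\langle\mathcal D,\Pi h\rangle\le\|\mathcal D\|_2\,\langle h,\Pi h\rangle^{1/2}.$$
Decompose $h$ by its Hermite degrees $(q_1,q_0)$ in $(x^1,x^0)$, and set $\zeta_w=u\cdot O_wu$. Mehler's formula gives
$$\langle h,\Pi h\rangle=\sum_{(q_1,q_0)\ne(0,0)}\|h_{q_1q_0}\|_2^2\;\mathbb E\zeta_1^{q_1}\,\mathbb E\zeta_0^{q_0}.$$
Here $|\zeta_w|\le1$, $\mathbb E\zeta_w=\alpha_w^2$ and $\mathbb E\zeta_w^2=\alpha_w^4+(1-\alpha_w^2)^2/(d-1)$. Thus $|\mathbb E\zeta_w^q|\le\alpha_w^2+2/d$ for every $q\ge1$, which proves (7). By Jensen's inequality, $\|f-f_0\|_2^2$ is at most the average of (7) over $e$.

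**Step 5: conclusion.** Combine (5)–(7) and average over $\mathcal R$. With $\gamma(e^w)$ computed given $\mathcal R$,
$$(K-1)|\Gamma|\le\mathbb E\Big[\Big(K\sum_w\gamma(e^w)^2+2\sum_w\alpha_w^2+\frac4d\Big)|\mathcal D|^2\Big].$$
We have $1-b\le1/(K-1)$ and $\sqrt d|a_w|=K^{-1/2}\sqrt m|a_w|$. All moments of $\sqrt m\,a_w$ are bounded, because $a_w$ averages at least $m/3$ errors. Lemma 8 therefore gives $\|\alpha_w^2\|_2\le C/d$ and
$$K\gamma(e^w)^2\le2K\gamma(\boldsymbol\varepsilon)^2+Cd^{-1}(1+ma_w^2)^2 .$$
The Cauchy–Schwarz inequality now yields (4). ∎

### A.3 Proof of Theorem 3

We begin with a lemma that holds for any $F$. Take $\beta^{(0)}=\beta^{(1)}=0$, and write $Z_i=(x_i,\varepsilon_i)$ for the first covariate and the error of a treated unit. For a polynomial $\psi$ and a set $I$ of treated units, define
$$\Psi_I=\sum_{i\in I}\psi(Z_i-\bar Z_I),\qquad\tilde\psi(z)=\psi(z)-z\cdot\mathbb E\nabla\psi(Z).$$
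We write $\Psi$ when $I$ is the whole arm, and $\Psi_{-k}$ when fold $k$ is omitted.

**Lemma 9.** *Let $r\ge0$. Suppose that $\mathbb E[x\tilde\psi(Z)^i]$ vanishes for $i\le r$ but not for $i=r+1$. Let $D_k$ have first coordinate $\delta\cos(\theta\Psi_{-k})$ and all other coordinates zero. Put $\omega=K/d^r$.*

*(a) For a suitable $\theta\le1$, we have $\|T\|_2\ge\delta(c\sqrt\omega-C)$.*

*(b) If $\omega\to\infty$, there are $\theta_n\le1$ and $\delta_n\to0$ with $|T|\to_p\infty$.*

*Proof.* Expanding in powers of $\bar Z_I$ gives
$$\Psi_I=\sum_{i\in I}\tilde\psi(Z_i)+|I|\,P(M_I).$$
Here $M_I$ is a vector of averages over $I$ of mean-zero polynomials in $Z_i$, and $P$ is a fixed polynomial with no constant or linear term. The vector $\sqrt{|I|}M_I$ has bounded moments. It changes by $O(K^{-1/2})$ in every $L^q$ when a fold is removed from the whole arm.

Let $Q_k$ be the sum of $\tilde\psi(Z_i)$ over the treated units of fold $k$. It follows that
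$$\Big\|\Psi-\sum_kQ_k\Big\|_4\le C,\qquad\|\Psi-\Psi_{-k}-Q_k\|_4\le CK^{-1/2}. \tag{8}$$
For $\theta\le1$, replacing $\Psi_{-k}$ by $\Psi-Q_k$ changes $T/\delta$ by $O(1)$ in $L^2$. The variables $\xi_{k1}e^{-\mathrm i\theta Q_k}$ are i.i.d. with unit second moment. Consequently,
$$T/\delta=\sqrt K\operatorname{Re}\big(e^{\mathrm i\theta\Psi}\mu\big)+O_{L^2}(1), \tag{9}$$
where $\mu$ is their mean,
$$\mu=\sqrt{d/2}\;\mathbb E\big[xe^{-\mathrm i\theta\tilde\psi}\big]\big(\mathbb Ee^{-\mathrm i\theta\tilde\psi}\big)^{d-1}.$$

Set $\theta=\theta_0/\sqrt d$, with $\theta_0$ below a small constant. By Taylor expansion, the first expectation has modulus at least $c\theta^{r+1}$, and the last factor has modulus at least $1/2$. Thus
$$\sqrt K|\mu|\ge c\,\theta_0^{r+1}\sqrt\omega .$$
The hypothesis also implies that $\tilde\psi(Z)$ is not constant. So, by (8), for every integer $l$ with $|l|\theta_0$ small,
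$$\big|\mathbb Ee^{\mathrm il\theta\Psi}\big|\le e^{-cl^2\theta_0^2K}+C|l|\theta_0 . \tag{10}$$

For (a), fix a small $\theta_0$. Once $K$ exceeds a constant, (10) gives $|\mathbb Ee^{2\mathrm i\theta\Psi}|\le1/2$. Then $\mathbb E[\operatorname{Re}(e^{\mathrm i\theta\Psi}\mu)^2]\ge|\mu|^2/4$, and (9) proves the claim. For bounded $K$, the claim follows by enlarging $C$.

For (b), take $\theta_0=\omega^{-1/(8r+8)}$ and $\delta=\omega^{-1/8}$. Since $K\ge\omega$, the bound (10) tends to zero for each $l\ne0$. Hence $\theta\Psi+\arg\mu$ is asymptotically uniform modulo $2\pi$. As $\delta\sqrt K|\mu|\ge c\,\omega^{1/4}$, (9) gives $|T|\to_p\infty$. ∎

Now let $F$ be Gaussian and $\psi(x,\varepsilon)=x\varepsilon+\varepsilon^2$, which gives the adjustment (1). Then $\tilde\psi=\psi$, and
$$\mathbb E[x\psi^i]=\sum_{l\le i,\ l\text{ odd}}\binom il\,\mathbb Ex^{l+1}\,\mathbb E\varepsilon^{2i-l}.$$
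This vanishes for $i\le r$, and equals $(r+1)\mathbb E\varepsilon^{2r+1}\ne0$ for $i=r+1$.

We have $R_4\le\delta^2$ and $\omega=2^rK^{r+1}/n^r$. Lemma 9(a), together with $\Lambda\ge1$, gives the lower bound on $\Lambda$. Theorem 2 gives the upper bound. The divergence follows from Lemma 9(b), since $\sqrt n(\hat\tau^*-\tau)=O_P(1)$. ∎

### A.4 Proof of Theorem 4

The upper bound is Proposition 1. For the lower bound, take $\psi=x^{j-1}$. Then
$$\mathbb E[x\tilde\psi]=\mathbb Ex^j-(j-1)\mathbb Ex^{j-2}=:c_j\ne0,$$
where $c_j$ is also the $j$-th cumulant of $F$. So Lemma 9 applies with $r=0$ and $\omega=K$. If $j=3$, then $\Psi_{-k}$ is an entry of the scatter matrix, and we are done. In general, we recover it up to sign.

**Lemma 10.** *Consider $N$ units, with $N$ large and $p\ge N^{5j+10}$. Let $\Psi=\sum_i(x_i-\bar x)^{j-1}$. There is a function $\hat\Psi$ of the scatter matrix of the covariates such that $\big||\hat\Psi|-|\Psi|\big|\le CN^{-2}$ with probability at least $1-CN^{-2}$.*

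*Proof.* Let $H=\{v\in\mathbb R^N:\sum_iv_i=0\}$ and $J(v)=\sum_iv_i^j$. Let $a_i\in H$ be the normalized projection of the $i$-th coordinate vector. Then $a_i\cdot a_l=-1/(N-1)$ for $i\ne l$, and $J(a_i)=1-O(1/N)$. Put $\eta=N^{-2j-4}$. All suprema below are over unit vectors in $H$.

*Near-maximizers of $J$.* We claim that a unit vector $v\in H$ with $|J(v)|\ge J(a_1)-3\eta$ lies within $\sqrt{3\eta}$ of some $\pm a_i$. Since $|J(v)|\le\max_i|v_i|$, we can write
$$\pm v=a_i\cos s+v'\sin s,\qquad s=o(1),$$
for some $i$ and a unit vector $v'\in H$ orthogonal to $a_i$. Then $v'_i=0$. The other coordinates of $a_i$ are all equal and are $O(1/N)$. In the binomial expansion of $J$, the term linear in $v'$ therefore vanishes, and
$$|J(v)|=J(a_i)\cos^js+O(s^2/N+|s|^3)\le J(a_1)-s^2 .$$
This proves the claim.

*Estimating $J$.* Let $V_1,\dots,V_p\in H$ be the centered covariate columns. For a unit vector $v\in H$, the variable $v\cdot V_l$ has standard Gaussian cumulants below order $j$, and $j$-th cumulant $c_jJ(v)$. So
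$$\hat J(v)=\frac1{c_j}\Big(\frac1p\sum_l(v\cdot V_l)^j-\mathbb EG^j\Big)$$
has mean $J(v)$. Bounding the supremum by the Frobenius norm of the error in the empirical $j$-th moment tensor gives $\mathbb E\sup|\hat J-J|^2\le CN^j/p$. With probability at least $1-CN^{-2}$, we therefore have $\sup|\hat J-J|\le\eta$ and $|V_1|\le N$. We work on this event.

*Undoing the rotation.* The scatter matrix is the Gram matrix of the $V_l$. By factoring it, we can compute vectors $V_l'=O_0V_l$ for an unknown isometry $O_0$ of $H$, and hence the function $v\mapsto\hat J(O_0^\top v)$.

From a fixed finite $(\eta/j)$-net of the isometries of $H$ in operator norm, choose $O$ to minimize $\sup_v|\hat J(O_0^\top v)-J(O^\top v)|$. Since $J$ is $j$-Lipschitz on the unit ball, the minimum is at most $2\eta$. So $A=O_0^\top O$ satisfies $\sup_v|J(Av)-J(v)|\le3\eta$.

By the first step, each $Aa_i$ lies within $\sqrt{3\eta}$ of some $\pm a_{\pi(i)}$. The map $A$ preserves the inner products $-1/(N-1)$, and $\sqrt\eta\ll1/N$. Hence $\pi$ is a permutation and all the signs agree.

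The vector $\hat V=O^\top V_1'=A^\top V_1$ is computable. Up to a permutation and a common sign, it matches $V_1$ with coordinatewise error at most $\sqrt{3\eta}\,|V_1|$. Taking $\hat\Psi=\sum_i\hat V_i^{j-1}$ gives $\big||\hat\Psi|-|\Psi|\big|\le CN\sqrt\eta\,N^{j-1}=CN^{-2}$. ∎

Apply Lemma 10 with $N=m-d\ge m/2$. Because the cosine is even, replacing $\Psi_{-k}$ by $\hat\Psi_{-k}$ changes $D_k$ by $O(\delta/N)$ in $L^2$. It thus changes $T$ by $O(\delta\sqrt K/N)=O(\delta)$ in $L^2$. The new adjustment is covariance-based, and both parts of Lemma 9 continue to hold for it. The bound $\Lambda\ge1$ covers bounded $K$, and in particular bounded $n$. ∎

### A.5 Proof of Theorem 5

Given the errors, the statistics $S_{ly}/\sqrt{S_{yy}}$ are i.i.d. standard Gaussian. So $|\hat\beta|^2\le S_{yy}\chi_p^2/N^2$, and $R_4=O(p/n)$. The terms of $T$ that pair the covariates of one arm with the fit from the other have variance $O(p/n)$. Therefore
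$$\sqrt n(\hat\tau_m-\tau)=\frac{T_0-T_1}{\sqrt2}+O_P(1),\qquad T_w=\frac1{\sqrt m}\sum_{i:W_i=w}X_i\cdot\hat\beta^{(w,-i)},$$
where $T_0$ and $T_1$ are i.i.d. Fix an arm, and write $T_w=\sum_{l\le p}V_l$ by coordinates. Given the errors, the $V_l$ are i.i.d. with mean zero.

**The kernel.** For a standard Gaussian $x$ independent of $\varepsilon$, define
$$g(y)=\mathbb E[x\mathbf 1\{x\varepsilon>y\}]=\mathbb E[\operatorname{sign}(\varepsilon)\,\phi(y/\varepsilon)].$$
This function is bounded and integrable, and a Gaussian integral gives
$$\int g^2=\frac1{\sqrt{2\pi}}\,\mathbb E\frac{\varepsilon\varepsilon'}{\sqrt{\varepsilon^2+\varepsilon'^2}} .$$
Let $\nu$ be the difference between the laws of $\varepsilon$ and $-\varepsilon$ on $(0,\infty)$. As a function of $y^2$, $g$ is the Laplace transform of the image of $\nu$ under $s\mapsto1/(2s^2)$. So $g\equiv0$ only if $\varepsilon$ is symmetric, and here $\int g^2>0$.

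**One coordinate.** Write $\tilde O(m^{-a})$ for a quantity that, for every $\eta>0$, is at most $m^{\eta-a}$ in absolute value outside an event whose probability decays faster than any power of $m$.

Let $x_1,\dots,x_m$ be one column, and $V$ its contribution to $T_w$. Let $z=S_{xy}/\sqrt{S_{yy}}$ be computed on the whole arm, and $z_{-i}$ without unit $i$. The deletion formula for scatter matrices gives, uniformly in $i$,
$$z_{-i}=z-x_i\varepsilon_i/\sqrt m+\tilde O(m^{-1}).$$
Let $\chi(z)=\operatorname{sign}(z)\mathbf 1\{|z|>t\}$. The function $z\mathbf 1\{|z|>t\}-t\chi(z)$ is Lipschitz. Since $\bar x$ and $S_{yy}/m-1$ are both $\tilde O(m^{-1/2})$, we obtain
$$V=\frac tm\sum_ix_i\,\chi(z_{-i})+\tilde O(m^{-1/2}).$$

If $||z|-t|>m^{-2/5}$, then $\chi(z_{-i})=\chi(z)$ for all $i$, apart from a negligible event. In this case $V=\tilde O(m^{-1/2})$.

If $|z-t|\le m^{-2/5}$, then
$$\chi(z_{-i})=\mathbf 1\big\{x_i\varepsilon_i<\sqrt m(z-t)+\tilde O(m^{-1/2})\big\}.$$
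The functions $y\mapsto\mathbb E[x^\pm\mathbf 1\{x\varepsilon<y\}]$, with $x^\pm$ the positive and negative parts of $x$, are monotone. They are also Hölder continuous of order $1/2$: an increment over an interval of length $h$ is at most $\mathbb P(|\varepsilon|\le\sqrt h)+C\sqrt h\le C'\sqrt h$. By Rosenthal's inequality on a grid of polynomial size, and by monotonicity, their empirical versions have uniform error $\tilde O(m^{-1/2})$. It follows that
$$V=V'+\tilde O(m^{-1/4}),\qquad V'=-t\,g\big(\sqrt m(|z|-t)\big).$$
The same holds near $-t$, since $V$ and $V'$ are unchanged when the column is negated.

The variable $z$ is standard Gaussian, $g\in L^2$, and the moments of $V$ grow at most polynomially in $m$. Combining the cases gives $\mathbb E(V-V')^2=o(m^{-1/2})$.

**Summing over coordinates.** The $V_l'$ are i.i.d. and independent of the errors. Given the errors, the variables $V_l-V_l'+\mathbb EV'$ are i.i.d. and centered. Their sum therefore has second moment $o(p/\sqrt m)$. Finally, the $V'_l$ are bounded, and
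$$\operatorname{Var}V'=(1+o(1))\,\frac{2t^2\phi(t)}{\sqrt m}\int g^2 .$$
Since $p/\sqrt m\to\infty$, the Lindeberg theorem applies to $\sum_l(V_l'-\mathbb EV')$. Substituting $m=n/2$ gives the stated variance. ∎
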